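# Pruning and Weighting of Context Sets in Any Number of Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ordentlich, Weinberger, and Weissman showed that a bi-directional context set of minimum weight can be found by dynamic programming, and that the tree representation behind their algorithm fails for $m\ge3$ directions. We treat every $m$. For alphabet size $q$, maximal context length $k$, and $K=q^k$, we find an optimal context set in time $2^{O(K^{m-1})}$. For each $m\ge3$ this exponent is optimal under the exponential time hypothesis, and the problem is NP-hard even for Krichevsky–Trofimov code lengths. Nevertheless, the coding guarantee provided by bi-directional pruning can be attained in polynomial time for every fixed $m$. We give a sequential scheme whose loss exceeds that of any valid context set by at most a constant per context, independently of $k$ and of the data length. The scheme rests on a tree representation of linear size that holds in any number of directions. An application to universal denoising is included.**

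## I. Introduction

A context model divides a data sequence into subsequences according to the symbols surrounding each position, and processes each subsequence separately [1], [2]. In the multi-directional framework of Ordentlich, Weinberger, and Weissman [3], each position comes with $m$ directional sequences over an alphabet $\mathcal X$ of size $q$. A context specifies a prefix of length at most $k$ for each of them. A set $\mathcal S$ of contexts is *valid* if every choice of directional sequences matches exactly one of its members. Each context $\mathbf s$ has a weight $w(\mathbf s)$, such as the code length of its subsequence. *Pruning* is the problem of finding a valid set $\mathcal S_{\rm opt}$ that minimizes
$$L(\mathcal S)=\sum_{\mathbf s\in\mathcal S}w(\mathbf s).$$

For $m=2$, every valid set arises by recursively splitting one direction at a time [3, Lemma 2.1]. Dynamic programming therefore finds $\mathcal S_{\rm opt}$ [3, Theorem 3.3], and more efficient algorithms are given in [5]. A splitting tree can be described with $O(|\mathcal S|)$ bits, so one obtains an efficient two-part code of length
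$$\min_{\text{valid }\mathcal S}\ \big[L(\mathcal S)+O(|\mathcal S|)\big].\tag{1}$$

For $m\ge3$, some valid sets have no splitting tree. Both [3] and its journal version [4] conclude that pruning may then be much harder. The same obstruction occurs for multichannel prefix codes [7]. Pruning or weighting [6] over single-direction splittings misses these sets. The specialists method of Freund, Schapire, Singer, and Warmuth [8], applied to individual contexts, does cover them. However, its charge per context is logarithmic in the number of candidate contexts, and can be as large as the cost of learning the parameters.

In this work, we extend the pruning theorem and the guarantee (1) to all $m$. Write $K=q^k$, and let $n$ be the data length.

1. Every valid set lies on a tree with at most $(10m+1)|\mathcal S|$ edges, provided that an edge may delete a symbol as well as append one (Theorem 2.1).
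2. For fixed $m\ge3$ and $q$, pruning takes time $2^{O(K^{m-1})}$, and the exponential time hypothesis excludes $2^{o(K^{m-1})}$ (Theorems 3.2 and 3.3). The approach through enlarged splitting sets suggested in [3] needs $2^{\Omega(K^m)}$ splittings (Proposition 3.4). Pruning remains NP-hard for actual code lengths (Theorem 3.5).
3. For every fixed $m$ and $\epsilon>0$, a sequential scheme attains (1) in time $n^{1+\epsilon}\,\mathrm{poly}(k,\log n)$ (Theorem 4.2 and Corollary 4.3). It avoids the hardness results by mixing contexts instead of selecting a set. The order $|\mathcal S|$ of the excess cannot be improved (Proposition 4.4).

## II. Multi-directional context sets: Definition and structure

Assume $k\ge1$ and $\{0,1\}\subseteq\mathcal X$, and write $[R]=\{1,\dots,R\}$. A *context* is an $m$-tuple $\mathbf s=(s_1,\dots,s_m)$ of strings of length at most $k$. It is *full* if all its components have length $k$. The *root* is $\mathbf o=(\emptyset,\dots,\emptyset)$.

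Let $\mathcal P(\mathbf s)$ be the set of full contexts whose $i$-th component has prefix $s_i$ for every $i$, and let $\chi_{\mathbf s}$ be its indicator function. We say that contexts meet, are disjoint, or contain one another when their sets $\mathcal P(\cdot)$ do. Thus two contexts meet exactly when, in each direction, one of their two strings is a prefix of the other. A set $\mathcal S$ is valid exactly when
$$\sum_{\mathbf s\in\mathcal S}\chi_{\mathbf s}=\chi_{\mathbf o}.\tag{2}$$
Any family of pairwise disjoint contexts can be completed to a valid set by adding full contexts.

The *context graph* $G$ joins two contexts if one is obtained from the other by appending one symbol to one component. Its degrees are at most $\Delta=m(q+1)$. Its distance is $d(\mathbf s,\mathbf u)=\sum_i d(s_i,u_i)$, where the distance between strings is measured in the $q$-ary tree.

**Theorem 2.1:** *For every valid $m$-directional context set $\mathcal S$, some subtree of $G$ with at most $(10m+1)|\mathcal S|$ edges contains $\mathbf o$ and all members of $\mathcal S$.*

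The subtree need not be a splitting tree, and members of $\mathcal S$ need not be leaves. What it retains from the bi-directional case is linear size, with no dependence on $k$.

*Proof of Theorem 2.1:* We expand (2) in a random basis in which each indicator involves mostly nearby contexts. The cancellations forced by (2) then connect the members of $\mathcal S$.

Consider first a single direction. For each string of length less than $k$, *mark* one of its $q$ children, uniformly and independently. The empty string is unmarked. Given a string $s$, let $s^{(j)}$ be $s$ with its last $j$ symbols deleted, and let $h$ be the least $j$ for which $s^{(j)}$ is unmarked. The indicator of a string equals that of its parent minus those of its siblings. Hence
$$\chi_s=\chi_{s^{(h)}}-\sum_{j=1}^{h}\ \sum_{u\text{ sibling of }s^{(j-1)}}\chi_u.\tag{3}$$
Let $N(s)$ be the set of strings on the right of (3). All of them are unmarked. There are $1+(q-1)(1+q+\dots+q^{k-1})=q^k$ unmarked strings, and by (3) their indicators span the real functions on $\mathcal X^k$. These indicators therefore form a basis.

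We have $\Pr(h\ge j)\le q^{-j}$, and a sibling of $s^{(j-1)}$ is at distance $j+1$ from $s$. With $\theta=3/2$, it follows that
$$
\begin{aligned}
E\sum_{u\in N(s)}\theta^{d(s,u)}
&\le 1+\sum_{j\ge1}q^{-j}(\theta^j-\theta^{j-1})+(q-1)\sum_{j\ge1}q^{-j}\theta^{j+1}\\
&=\frac{(q-1)(1+\theta^2)}{q-\theta}\le\frac{13}{2}<\theta^5 .
\end{aligned}
$$

Now choose the marks independently in the $m$ directions. Call a context *basic* if all its components are unmarked. The indicators of basic contexts form the tensor product basis, and $\mathbf o$ is basic. The expansion of $\chi_{\mathbf s}$ has support $N(\mathbf s)=N(s_1)\times\dots\times N(s_m)$. By independence, $E\sum_{\mathbf u\in N(\mathbf s)}\theta^{d(\mathbf s,\mathbf u)}\le\theta^{5m}$. We may thus fix the marks so that
$$\sum_{\mathbf s\in\mathcal S}\ \sum_{\mathbf u\in N(\mathbf s)}\theta^{d(\mathbf s,\mathbf u)-5m}\le|\mathcal S|.\tag{4}$$

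Form a bipartite graph $H$ with left vertex set $\mathcal S$ and right vertex set $\bigcup_{\mathbf s\in\mathcal S}N(\mathbf s)$, joining $\mathbf s$ to each member of $N(\mathbf s)$. We claim that $H$ is connected and has $\mathbf o$ as a right vertex.

Let $\mathcal A$ be the set of left vertices of a component. The function $f=\sum_{\mathbf s\in\mathcal A}\chi_{\mathbf s}$ is nonzero, so it has a nonzero coefficient at some basic $\mathbf u$, which is a right vertex of that component. Every $\mathbf s\in\mathcal S$ with $\mathbf u\in N(\mathbf s)$ belongs to $\mathcal A$. By (2), the coefficient of $f$ at $\mathbf u$ therefore equals that of $\chi_{\mathbf o}$, and so $\mathbf u=\mathbf o$. Every component contains $\mathbf o$, which proves the claim.

Take a spanning tree of $H$ rooted at the right vertex $\mathbf o$, and delete the right vertices that have no children. Each remaining right vertex has its own child in $\mathcal S$, so at most $2|\mathcal S|$ edges remain. Replace each edge by a shortest path in $G$. Since $d\le5m+\theta^{d-5m}$ for every integer $d$, (4) bounds the total length of these paths by $10m|\mathcal S|+|\mathcal S|$. A spanning tree of their union has the required properties. □

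**Example 2.2:** The valid binary set $\{(0,0,\emptyset),(1,\emptyset,0),(\emptyset,1,1),(1,0,1),(0,1,0)\}$ of [3] has no splitting tree. Mark the string $1$ in each direction, and let $a_i$ indicate a $0$ in direction $i$. The basis consists of the multilinear monomials, and the five indicators are
$$a_1a_2,\quad(1-a_1)a_3,\quad(1-a_2)(1-a_3),\quad(1-a_1)a_2(1-a_3),\quad a_1(1-a_2)a_3 .$$
In $H$, the third context is adjacent to the root. It shares $a_3$ with the second and $a_2$ with the fourth. The fourth shares $a_1a_2$ with the first and $a_1a_2a_3$ with the fifth.

We will use the theorem in the following form. Set $\kappa=20m+3$, and count the vertices of a walk with repetitions.

**Corollary 2.3:** *The members of a valid set $\mathcal S$ are all visited by a walk in $G$ that starts at $\mathbf o$ and has at most $\kappa|\mathcal S|$ vertices. Hence all valid sets with at most $\sigma$ members occur in an explicit list of at most $(2\Delta)^{\kappa\sigma}$ candidates.*

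*Proof:* Traverse the tree of Theorem 2.1 depth first, using each edge twice. For the list, take every walk from $\mathbf o$ with $\kappa\sigma$ vertices and every subset of its positions. □

## III. Multi-directional pruning

In this section $m\ge3$ and $q$ are fixed. Unless stated otherwise, the input is the table of weights, which has at most $(2K)^m$ entries. By Corollary 2.3, the best valid set with at most $\sigma$ members can be found by examining $2^{O(\sigma)}$ candidates, whatever the value of $k$. We now consider sets of unrestricted size.

A *cube of level $j$* is a context all of whose components have length $j$. For $j<k$, its *subcubes* are the $q^m$ cubes of level $j+1$ that it contains. For a cube $\mathbf c$ of level $j$, let $\mathcal E(\mathbf c)$ consist of the contexts contained in $\mathbf c$ that have some component of length exactly $j$.

**Algorithm 3.1:** Call Prune$(\mathbf o,\emptyset)$, where Prune is the following procedure.

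```
Prune(c, F):
  if c has level k then
    return ∅ if a member of F contains c, and {c} otherwise
  for each A ⊆ E(c) such that F ∪ A is pairwise disjoint
    S(A) = A together with Prune(c', F ∪ A) for all subcubes c' of c
  end
  return a family S(A) of least total weight
```

**Theorem 3.2:** *Algorithm 3.1 returns a valid context set of minimum weight, using $2^{O(K^{m-1})}$ operations.*

*Proof:* In each call, $F$ is a pairwise disjoint family with no member contained in $\mathbf c$. We claim that the call returns a lightest family of contexts contained in $\mathbf c$ whose union with $F$ is pairwise disjoint and covers $\mathcal P(\mathbf c)$.

This is clear at level $k$. At a smaller level, a context contained in $\mathbf c$ either belongs to $\mathcal E(\mathbf c)$ or is contained in exactly one subcube. Contexts in different subcubes are disjoint. Once $A$ is fixed, the subcubes can therefore be optimized separately, and the claim follows by induction.

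At level $j$ we have $|\mathcal E(\mathbf c)|\le e_j=m(2q^{k-j})^{m-1}$, and $\sum_je_j\le m2^mK^{m-1}$. The number of calls is at most $(k+1)\prod_{j<k}q^m2^{e_j}=2^{O(K^{m-1})}$. Apart from its recursive calls, a call at level $j$ uses $2^{e_j}\mathrm{poly}(K)$ operations. □

The exponential time hypothesis (ETH) asserts that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$. Maximum independent set on $\nu$-vertex graphs of maximum degree three is NP-hard [10], and under ETH it cannot be solved in time $2^{o(\nu)}$ [11], [12].

**Theorem 3.3:** *For every fixed $m\ge3$ and $q\ge2$, computing $L(\mathcal S_{\rm opt})$ is NP-hard, even for weights in $\{0,-1\}$. Under ETH, it cannot be done in time $2^{o(K^{m-1})}$.*

Routing the edges of a graph through a grid is a standard way to prove lower bounds for packing boxes; see [13]. Here the boxes must be contexts, which calls for a special way of joining them.

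*Proof of Theorem 3.3:* Give weight $-1$ to the members of a family $\mathcal F$ and weight $0$ to all other contexts. Then $-L(\mathcal S_{\rm opt})$ is the largest size of a pairwise disjoint subfamily of $\mathcal F$. Given a $\nu$-vertex graph $G_0$ of maximum degree three, we construct a family $\mathcal F$, with $K^{m-1}=O(\nu)$, whose intersection graph is a subdivision of $G_0$.

*Lines and connectors.* Let $\mathcal L$ be a set of *labels*, encoded as distinct strings of a common length $k_1\ge1$. Let $\langle0\rangle,\dots,\langle m\rangle$ be distinct strings of a common constant length $k_2$, and put $k=k_1+k_2$. Points of the grid $\mathcal L^m$ are called *cells*, and are also regarded as contexts.

Represent a grid line in direction $i$ by the context whose $i$-th component is empty and whose other components are the labels of the line, each followed by $\langle i\rangle$. These contexts are pairwise disjoint. Indeed, parallel lines differ in a label, and lines in directions $i\ne j$ end differently in any third direction.

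For a given cell, define the following *connectors*.

- $C_{ij}$ is obtained by appending $\langle j\rangle$ to component $i$ and $\langle i\rangle$ to component $j$, where $i\ne j$. Among the line contexts, it meets exactly the two through the cell in directions $i$ and $j$.
- $C_i$ is obtained by appending $\langle0\rangle$ to component $i$. Among the line contexts, it meets exactly the one through the cell in direction $i$. It also meets $C_j$.

Connectors in different cells are disjoint.

*Routing.* Put $r=m-1$ and $R=\lceil\nu^{1/r}\rceil$, and identify the vertices of $G_0$ with distinct points of $[R]^r$. Orient the edges arbitrarily, and color them greedily with five colors so that each color class is a matching. For each color $a$, let $\pi_a$ be the permutation of $[R]^r$ that exchanges the endpoints of each edge of that color and fixes all other points.

Every permutation of $[R]^r$ is a composition of $2r-1$ permutations that each alter only one coordinate, in the order $1,2,\dots,r,\dots,2,1$. This is the classical rearrangeable network [14]. To construct it, join the last $r-1$ coordinates of each point to those of its image. The resulting bipartite multigraph is $R$-regular, so it has a proper $R$-edge-coloring, computable by repeated matching. Change the first coordinate to the color, recurse within each color, and then set the first coordinate to its target value.

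Factor each $\pi_a$ in this way, and append $r$ identity permutations assigned to coordinates $1,\dots,r$. This gives rounds $h=1,\dots,3r-1$, with round $h$ assigned to a coordinate $j_h$. Take as labels the pairs
$$(\text{value},\text{tag})\in\mathcal L=[R]\times\big(\{0\}\cup([5]\times[3r-1])\big).$$
An *address* $z\in\mathcal L^r$ specifies a grid line in direction $m$. A vertex $u$ receives the address with values $u$ and all tags zero.

For an edge $u\to v$ of color $a$, define addresses $z^0,\dots,z^{3r-1}$, starting from that of $u$. Round $h$ applies the $h$-th permutation to the values. It sets the tag of coordinate $j_h$ to $(a,h)$ if $h\le2r-1$, and to $0$ otherwise. Every round changes this tag, and the last address is that of $v$.

Let $\xi_h$ be the label with tag $(a,h)$ and with the value of coordinate $j_h$ of $z^{h-1}$. The distinct cells $(z^{h-1},\xi_h)$ and $(z^h,\xi_h)$, called *junctions*, lie on a common line in direction $j_h$. The edge thus becomes a chain of lines from the line of $u$ to the line of $v$. Consecutive lines cross at junctions, of which there are $J=2(3r-1)$.

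We check that no internal line or junction is used twice.

- An internal address has a nonzero tag, so it is not a vertex address. If its first tag is nonzero, then $(a,h)$ is its tag with the largest round number. Otherwise, its last tag gives $a$, and $h$ is $2r-1$ plus the number of zero tags. The values then determine $u$, and hence the edge, because the rounds are permutations.
- A line in direction $j_h$ reveals $(a,h)$ through $\xi_h$. Its labels also contain all the values of $z^{h-1}$, which again determine the edge.
- A junction reveals $h$ through its last label, and hence determines its line in direction $j_h$.

*The family.* Let $\mathcal F$ contain the contexts of all vertex lines and all internal lines. At the first junction of each chain, where directions $i$ and $j$ cross, add $C_i$ and $C_j$. At every other junction, add the corresponding $C_{ij}$.

The intersection graph of $\mathcal F$ is $G_0$ with every edge replaced by a path with $2J$ internal vertices. Inserting two vertices in an edge raises the independence number by exactly one [15]. Hence $-L(\mathcal S_{\rm opt})$ is the independence number of $G_0$ plus $J$ times its number of edges. Taking $k_1=\lceil\log_q|\mathcal L|\rceil$ gives $K=O(R)$, so $K^{m-1}=O(\nu)$, and the table is built in polynomial time. Both assertions follow. □

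The minimal splitting set needed to represent all valid sets is left open in [3]. Lines and cells give its size at the root, up to a constant in the exponent. A *splitting* is a valid set other than $\{\mathbf o\}$. Call a collection of splittings *complete* if every valid $\mathcal S\ne\{\mathbf o\}$ refines one of them, as any representation by recursive splitting requires.

**Proposition 3.4:** *As $k\to\infty$, the smallest complete collection has $2^{\Theta(K^m)}$ members.*

*Proof:* The upper bound holds because there are at most $(2K)^m$ contexts. For the lower bound, take $\mathcal L=\mathcal X^{k-k_2}$ and all line contexts. In each cell, add one of two contexts, obtained by appending $\langle0\rangle$ either to components $1,2$ or to components $1,3$. Both miss every line context. Completing these families gives $2^{\Omega(K^m)}$ valid sets.

Suppose two of them make different choices in some cell and refine the same splitting. The two chosen contexts meet, so a single member $\mathbf t$ of the splitting contains both. Then $\mathbf t$ contains their componentwise common prefix $C_1$. It therefore meets, and hence contains, the line context through the cell in direction $1$. Its first component is thus empty, so it contains the whole cell. It now meets, and hence contains, all $m$ line contexts through the cell. This forces $\mathbf t=\mathbf o$, a contradiction. □

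Hardness also holds for the weights used in compression. The Krichevsky–Trofimov (KT) estimator [17] assigns probability $(j_x+1/2)/(j+q/2)$ to a symbol $x$ seen $j_x$ times among $j$ previous symbols. It is a mixture of i.i.d. laws. Let $\lambda$ denote its ideal code length in nats, which is zero for the empty sequence. Given full contexts $\mathbf y_1,\dots,\mathbf y_n$ and symbols $x_1,\dots,x_n$, the *KT weight* of $\mathbf s$ is $\lambda(\mathbf x(\mathbf s))$, where $\mathbf x(\mathbf s)$ consists of the $x_t$ with $\mathbf y_t\in\mathcal P(\mathbf s)$.

**Theorem 3.5:** *For every fixed $m\ge3$ and $q\ge2$, finding $\mathcal S_{\rm opt}$ for the KT weights of given data $(\mathbf y_t,x_t)_{t\le n}$ is NP-hard, even when $k=O(\log n)$.*

*Proof:* Let $m=3$. We reduce from maximum directed cut, which asks for a largest set of arcs in which no head is also a tail. This problem is NP-hard, since maximum cut [10] reduces to it by replacing each edge with two opposite arcs.

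As in hardness proofs for three-dimensional boxes [16], subdivide each arc twice. For fixed sides of its endpoints, the new path can contribute two arcs to the cut if the old arc was cut, and one otherwise. The optimum thus increases by the number of old arcs. Give the old vertices type $1$, and the two new vertices on each path types $2$ and $3$. Every arc now leads from a type $i$ to type $i+1$ modulo $3$.

Give the vertices distinct binary names of length $k-1$. Represent an arc $u\to v$, with $u$ of type $i$, by the context with $u0$ in direction $i$, $v0$ in direction $i+1$, and $\emptyset$ in the remaining direction. Two distinct *arc contexts* meet exactly when the head of one arc is the tail of the other.

Give each arc two private names of length $k-1$, used nowhere else and beginning with different symbols. Together with $u$ and $v$, placed as above, these define two triples of names. From each triple form seven full contexts, called *points*, by appending a pattern $(b_1,b_2,b_3)\in\{0,1\}^3\setminus\{000\}$. In the data, each point occurs $T$ times, always with the symbol $b_1\oplus b_2\oplus b_3$. An arc context contains exactly two points, both with symbol $1$.

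Conversely, suppose a context $\mathbf t$ contains at least two points, all with the same symbol. If $|t_i|<k$, then flipping $b_i$ in any of its points must give the missing pattern $000$. Hence there is exactly one such direction $i$, and all the points have the same pattern. They come from distinct triples that agree outside direction $i$. The private names must then lie in direction $i$, so the triples belong to the same arc. These names begin with different symbols, so $\mathbf t$ is that arc's context.

Let $M$ be the number of points, and put $\alpha=\lambda(0^T)=\lambda(1^T)=O(\log T)$ and $\beta=\lambda(1^{2T})$. The successive KT probabilities along a constant sequence strictly increase, so $\beta<2\alpha$. A context containing both symbols has weight at least $2T\ln2$, since every i.i.d. law gives its subsequence probability at most $4^{-T}$.

Choose $T=O(M^2)$ with $2T\ln2>M\alpha$. The set of all full contexts has weight $M\alpha$, so no member of $\mathcal S_{\rm opt}$ contains both symbols. A valid set with this property and with $a$ arc contexts has weight $M\alpha-(2\alpha-\beta)a$. Therefore the arc contexts of $\mathcal S_{\rm opt}$ form a maximum directed cut. Names of length $O(\log M)$ suffice, and $n=MT$.

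For $m>3$, give all points the same strings in the additional directions. Contexts containing points are then disjoint exactly when their projections on the first three directions are, and the argument applies to these projections. □

## IV. Multi-directional weighting and compression

We now show that competing with every valid set is much easier than finding the best one. The horizon $n$ is known. At time $t$, a full context $\mathbf y_t$ is revealed. The $D=(k+1)^m$ contexts containing it are *active*. The scheme selects a probability distribution $p_t$ on them, after which each active context incurs an arbitrary real loss $\ell_t(\mathbf s)$.

The weight $w(\mathbf s)$ is the sum of these losses over the times at which $\mathbf s$ is active. For a parameter $\eta>0$, the scheme is charged
$$M_t=-\frac1\eta\ln\sum_{\mathbf s\text{ active}}p_t(\mathbf s)e^{-\eta\ell_t(\mathbf s)}.\tag{5}$$

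We use the specialists update of [8]. Specialists associated with clusters in a graph appear in [9]. Here a specialist is a group of $O(\log(nD))$ contexts lying on a short walk in $G$. Theorem 2.1 allows the logarithmic charge for a specialist to be shared along the walk.

Fix $0<\epsilon\le1$, and put
$$\Gamma=4\Delta,\qquad b=\left\lceil\frac{\epsilon\ln(2nD)}{\ln\Gamma}\right\rceil,\qquad C=2\kappa\Big(1+\frac1\epsilon\Big)\ln\Gamma .$$
Thus $C=O(\epsilon^{-1}m\log(mq))$ depends on neither $n$ nor $k$.

A *patch* is a nonempty family of pairwise disjoint contexts, all visited by one walk in $G$ with at most $b$ vertices. The walk may start anywhere. A patch $B$ is active at time $t$ if it has an active member. That member is unique, and is denoted by $\mathbf s_t(B)$. The initial *mass* of $B$ is
$$v_0(B)=\frac1{nD\,\Gamma^{b-1}}+\Gamma^{-\kappa|B|}\,\mathbf 1(B\text{ is valid}).$$

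**Algorithm 4.1:** For $t=1,\dots,n$:

1. List the active patches. Set $v(B)=v_0(B)$ for those not encountered before.
2. For each active $\mathbf s$, let $p_t(\mathbf s)$ be proportional to $\sum_{B\ni\mathbf s}v(B)$.
3. Observe the losses. For each active $B$, multiply $v(B)$ by $\exp\{\eta[M_t-\ell_t(\mathbf s_t(B))]\}$.

As in dynamic programming on real weights, we count arithmetic operations at unit cost.

**Theorem 4.2:** *For every $m\ge1$, every sequence of contexts and losses, and every valid context set $\mathcal S$, Algorithm 4.1 satisfies*
$$\sum_{t=1}^nM_t\le L(\mathcal S)+\frac{C\,|\mathcal S|}{\eta}.\tag{6}$$
*It uses $(nD)^{1+\epsilon}\,\mathrm{poly}(m,q,k,\log n)$ operations in total.*

*Proof:* First we count the patches containing a given context $\mathbf s$. We may extend the walk to exactly $b$ vertices. There are $b$ choices for a position of $\mathbf s$, at most $\Delta^{b-1}$ for the rest of the walk, and $2^{b-1}$ for the other selected positions. Since $b\le2^{b-1}$, the total is at most
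$$\Gamma^{b-1}\le(2nD)^\epsilon.\tag{7}$$

This enumeration also implements step 1. Disjointness is tested pair by pair, and a disjoint family is valid exactly when $\sum_{\mathbf s\in B}|\mathcal P(\mathbf s)|=K^m$. A balanced search tree removes duplicates and stores the masses. The operation count follows.

By (7), at most $nD\Gamma^{b-1}$ patches are ever active. By Corollary 2.3, their total initial mass is at most
$$1+\sum_{\sigma\ge1}(2\Delta)^{\kappa\sigma}\Gamma^{-\kappa\sigma}=1+\sum_{\sigma\ge1}2^{-\kappa\sigma}\le2 .$$
By (5) and step 2, step 3 preserves the total mass of the active patches. No mass can therefore exceed $2$. Taking the logarithm of the final mass of $B$ gives
$$\eta\sum_{t:\,B\text{ active}}\big[M_t-\ell_t(\mathbf s_t(B))\big]\le\ln\frac2{v_0(B)}.\tag{8}$$
This also holds for a patch that is never active, since $v_0(B)\le2$.

Suppose first that $\kappa|\mathcal S|\le b$. By Corollary 2.3, $\mathcal S$ is itself a patch, and it is always active. The right side of (8) is at most $\ln2+\kappa|\mathcal S|\ln\Gamma\le C|\mathcal S|$, which gives (6).

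Suppose next that $\kappa|\mathcal S|>b$. Cut the walk of Corollary 2.3 into consecutive segments of $b$ vertices, the last possibly shorter. Assign each member of $\mathcal S$ to the first segment that visits it. This partitions $\mathcal S$ into at most $\lceil\kappa|\mathcal S|/b\rceil\le2\kappa|\mathcal S|/b$ patches. For each of them, the right side of (8) is at most
$$\ln(2nD)+(b-1)\ln\Gamma\le(1+1/\epsilon)\,b\ln\Gamma .$$
Exactly one of these patches is active at each time. Summing (8) over them gives (6). □

For compression, assume that $\mathbf y_t$ is known to the decoder before $x_t$. Let $Q_{t,\mathbf s}$ be the KT estimate formed from the earlier symbols in context $\mathbf s$. Run Algorithm 4.1 with $\eta=1$ and $\ell_t(\mathbf s)=-\ln Q_{t,\mathbf s}(x_t)$. Assign to the next symbol the distribution $\sum_{\mathbf s}p_t(\mathbf s)Q_{t,\mathbf s}$. The ideal code length of $x_t$ is then exactly $M_t$, and $w$ is the KT weight. This proves the following extension of (1).

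**Corollary 4.3:** *For fixed $m$, $q$, and $\epsilon$, there is a sequential probability assignment $Q$, computable with $n^{1+\epsilon}\mathrm{poly}(k,\log n)$ operations, such that for all data*
$$-\ln Q(x_1,\dots,x_n)\le\min_{\text{valid }\mathcal S}\Big[\sum_{\mathbf s\in\mathcal S}\lambda(\mathbf x(\mathbf s))+C|\mathcal S|\Big].$$

We have not optimized $C$, and for $m\le2$ splitting trees give a smaller constant. The order of the last term, however, is the best possible for any code.

**Proposition 4.4:** *There is $\gamma>0$, depending only on $q$, with the following property. For every $m$ and $k$, and for $n=2q^{k-1}$, there are full contexts $\mathbf y_1,\dots,\mathbf y_n$ such that every probability law $Q$ on $\mathcal X^n$ satisfies $-\ln Q(\mathbf x)\ge L(\mathcal S)+\gamma|\mathcal S|$, with KT weights, for some $\mathbf x$ and some valid $\mathcal S$ with $|\mathcal S|\ge q^{k-1}$.*

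*Proof:* For each $u\in\mathcal X^{k-1}$, use two times whose first directional strings are $u0$ and $u1$. Given $\mathbf x$, let $\mathcal S_{\mathbf x}$ contain $(u,\emptyset,\dots,\emptyset)$ if the two corresponding symbols agree, and its $q$ children in direction $1$ otherwise. The pair then receives probability $3/(q(q+2))$ or $q^{-2}$, respectively. These numbers sum over all pairs to
$$\tau=\frac3{q+2}+\frac{q-1}q>1 .$$
Hence $\sum_{\mathbf x}e^{-L(\mathcal S_{\mathbf x})}=\tau^{q^{k-1}}$, and some $\mathbf x$ has $-\ln Q(\mathbf x)\ge L(\mathcal S_{\mathbf x})+q^{k-1}\ln\tau$. Since $q^{k-1}\le|\mathcal S_{\mathbf x}|\le q^k$, we may take $\gamma=(\ln\tau)/q$. □

## V. Application to denoising

Consider the semi-stochastic setting of [18]. Unknown symbols $x_1,\dots,x_n$ pass through a memoryless channel with a known invertible transition matrix $\Pi$, producing $Z_1,\dots,Z_n\in\mathcal X$. Reconstructing $x$ as $\hat x$ costs $\Lambda(x,\hat x)$. The full context of site $i$ is a function of the noisy symbols in a fixed window $W_i$, where $i\notin W_i$ and $|W_i|\le mk$. For example, in an image it may consist of the $k$ nearest pixels in each of four directions, padded at the boundary.

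A *context denoiser of size at most $\sigma$* consists of a valid set $\mathcal S$ with $|\mathcal S|\le\sigma$ and a rule $g_{\mathbf s}:\mathcal X\to\mathcal X$ for each $\mathbf s\in\mathcal S$. At a site $i$ whose full context lies in $\mathcal P(\mathbf s)$, it outputs $g_{\mathbf s}(Z_i)$. Let $D_\sigma(\mathbf x)$ be the least expected cumulative loss of such a denoiser, chosen with knowledge of $\mathbf x$.

We use the loss estimate of [3], [19],
$$\hat\ell(z,g)=\sum_x\Pi^{-1}(z,x)\sum_{z'}\Pi(x,z')\Lambda(x,g(z')).$$
Since $E\,\Pi^{-1}(Z_i,x)=\mathbf 1(x=x_i)$, any random rule $g$ independent of $Z_i$ satisfies
$$E\,\hat\ell(Z_i,g)=E\,\Lambda(x_i,g(Z_i)).\tag{9}$$
Let $\rho>0$ bound $|\hat\ell(z,g)-\hat\ell(z,g')|$ for all $z,g,g'$.

**Theorem 5.1:** *Fix $m$, $q$, and $\epsilon$. For every $n$, $k$, and $\sigma$, there is a randomized denoiser using $n^{1+\epsilon}\mathrm{poly}(k,\log n)$ operations whose expected cumulative loss, for every $\mathbf x$, is at most*
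$$D_\sigma(\mathbf x)+\rho\sqrt{\tfrac12(2mk+1)(C+q\ln q)\,\sigma n}.$$

*Proof:* We combine Theorem 4.2 with the separation of sites used in [18] and the reduction to prediction of [19].

Join two sites if either lies in the window of the other. Every subgraph of this graph has average degree at most $2mk$. Greedy coloring therefore divides the sites into at most $2mk+1$ classes, none of which contains two joined sites. We process each class separately, in a fixed order.

Within a class, each context $\mathbf s$ maintains a distribution $r_{t,\mathbf s}$ on the $q^q$ rules. The probability of $g$ is proportional to $\exp(-\eta\sum_j\hat\ell(Z_j,g))$, where $j$ runs over the earlier sites of the class at which $\mathbf s$ was active. Run Algorithm 4.1 with
$$\ell_t(\mathbf s)=-\frac1\eta\ln\sum_gr_{t,\mathbf s}(g)e^{-\eta\hat\ell(Z_t,g)}.$$
At site $t$, apply a rule drawn from $\mu_t=\sum_{\mathbf s}p_t(\mathbf s)r_{t,\mathbf s}$.

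The losses of each context telescope. For every rule $g$, this gives
$$w(\mathbf s)\le\sum_{t:\,\mathbf s\text{ active}}\hat\ell(Z_t,g)+\frac{q\ln q}{\eta}.$$
Also, $M_t=-\eta^{-1}\ln\sum_g\mu_t(g)e^{-\eta\hat\ell(Z_t,g)}$. Hoeffding's lemma therefore yields
$$\sum_g\mu_t(g)\hat\ell(Z_t,g)\le M_t+\frac{\eta\rho^2}8 .$$
Apply Theorem 4.2 and sum over the classes. The estimated loss of the scheme, averaged over its random rules, exceeds that of any context denoiser of size at most $\sigma$ by at most
$$\frac{(2mk+1)(C+q\ln q)\sigma}{\eta}+\frac{\eta\rho^2n}{8}.\tag{10}$$

The distribution $\mu_t$ depends only on noisy symbols outside the class and at earlier sites in it. It is thus independent of $Z_t$, as is the rule used at $t$ by any fixed context denoiser. By (9), taking expectations turns both estimated losses into expected true losses. Choosing $\eta$ to minimize (10) completes the proof. □

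The excess loss per symbol vanishes whenever $k\sigma=o(n)$. The guarantee concerns the true loss, whereas the pruning in [3] minimizes an estimate of it, and the comparison includes sets with no splitting tree. We do not claim that the dependence on $k$ is optimal.
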